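\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\newtheorem{Assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thm21}{Theorem 2.1}
\numberwithin{equation}{section}

\begin{document}
\title{A Short Proof of the Long-Run Accuracy of Variational Langevin Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Geometric Langevin Algorithm alternates an exact Ornstein-Uhlenbeck step with a variational integrator of order $p$. Bou-Rabee and Owhadi stated that its invariant measure lies within $O(h^p)$ of the Boltzmann-Gibbs measure in total variation. This paper gives a short, self-contained proof that uses neither pathwise convergence nor an ergodic theorem. Under the original hypotheses the distance is at most $Ch^p/\kappa_h$, where $\kappa_h>0$ is the constant in the hyperregularity hypothesis. For every integrator that is smooth up to $h=0$, this constant is bounded below and the rate $h^p$ follows. An example shows that the original statement is false if no such uniformity in $h$ is understood.
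\end{abstract}

\section{Introduction}

\paragraph{Overview}

The Geometric Langevin Algorithm (GLA) is only first-order accurate on trajectories. The main theorem of Bou-Rabee and Owhadi \cite[Theorem 2.3]{BO} says that its invariant measure nevertheless has the full order $p$ of the underlying variational integrator. One step of GLA moves the Boltzmann-Gibbs measure by $O(h^{p+1})$. The difficulty is to show that these errors accumulate over only $O(1/h)$ steps.

The argument in \cite{BO} passes from global mean-square convergence to geometric ergodicity through the theorems of \cite{MSH}, and then sums a geometric series. It needs ergodicity constants that are independent of $h$, but it verifies the minorization condition only for each fixed $h$. Later work provides uniform estimates under more restrictive conditions on the scheme. Durmus, Enfroy, Moulines and Stoltz \cite{DEMS} assume global Lipschitz bounds on the increments, write the chain as a perturbed Gaussian process, and invert the perturbation. Chak and Monmarch\'e \cite{CM} and Bou-Rabee, Cox and Schieven \cite{BCS} treat particular schemes, such as those built on St\"ormer-Verlet. They force two chains to meet by a diffeomorphism of the noise space whose Jacobian is then analyzed. For expansions of the error on smooth observables, see \cite{AVZ,LMS}.

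The proof given here does not ask two chains to meet. A one-line feedback rule brings them within $O(h^2)$ in position and $O(h)$ in velocity. The rule uses only the size of the local error, so the integrator is never differentiated along a trajectory. Two more steps spread each chain over a box with sides of order $h^{3/2}$ and $h^{1/2}$, and the two boxes nearly coincide. The theorem then follows by evaluating the stationarity equation on one set. The only outside facts used are elementary moment bounds for Lipschitz SDEs and the Krylov-Bogoliubov existence theorem.

Several ingredients are borrowed. Lemma~\ref{defect} and the two-step density \eqref{density} are from \cite{BO}, and Lemma~\ref{lyapunov} follows \cite{MSH}; all are proved again here. Steering one process toward another by a change of measure is the method of \cite{ATW}. For kinetic equations it appears with polynomial paths in \cite{GW}, with feedback in \cite{ACZ}, and with prescribed discrete paths in \cite{CM,BCS}. Lemma~\ref{stability} is a stationary form of the argument for Harris' theorem in \cite{HM,CaMi}. The contributions of this paper are the combination of the feedback rule with the two-step density, and the counterexample.

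\paragraph{Organization of the Paper}

The results are stated in \S\ref{Main} and the hypotheses in \S\ref{Prelim}. The whole proof of the error estimate is in \S\ref{Analysis}. In \S\ref{Validation} the constant $\kappa_h$ is evaluated for smooth integrators and the counterexample is constructed.

\paragraph{Limitations}

The hypotheses printed in \cite{BO} require a certain determinant to be nonzero for each $h$, but do not say how it behaves as $h\to0$. Taken literally, they do not imply the bound $Ch^p$ (Theorem~\ref{counter}), so that version cannot be proved. We prove an estimate under exactly those hypotheses, with the determinant displayed. It is the bound of \cite{BO} whenever the determinant condition is uniform in $h$. This is automatic under the usual convention that a one-step method is smooth in $(h,x)$ up to $h=0$. As in \cite{BO}, the force is globally Lipschitz and the dependence of constants on dimension is not tracked.

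\section{Main Results of Paper}\label{Main}

\paragraph{Inertial Langevin}

Fix $\beta,\gamma>0$, a symmetric positive definite mass matrix $M$, and a potential $U$ on $\R^n$. We write points of phase space as $x=(q,v)$, where $v$ is $M^{-1}$ times the momentum. This linear change of variables affects neither the hypotheses nor total variation. The Langevin process $Y=(q,v)$ solves
\begin{equation}\label{sde}
dq=v\,dt,\qquad dv=-M^{-1}\big(\nabla U(q)+\gamma v\big)\,dt+\sigma\,dW,
\end{equation}
with $\sigma=\sqrt{2\gamma/\beta}\,M^{-1}$. The Boltzmann-Gibbs measure $\mu$ has density $\pi\propto e^{-\beta H}$, where $H(q,v)=\frac12v^TMv+U(q)$.

\paragraph{Geometric Langevin Algorithm}

A discrete Lagrangian $L_d(q_0,q_1)$, depending on the step-size $h$, defines a variational integrator $\theta_h:(q_0,v^-)\mapsto(q_1,v^+)$ through
\begin{equation}\label{del}
Mv^-=-D_1L_d(q_0,q_1),\qquad Mv^+=D_2L_d(q_0,q_1).
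\end{equation}
Put $E_h=e^{-\gamma M^{-1}h}$ and $\Sigma_h=\beta^{-1}M^{-1}(I-E_h^2)$. Let $\zeta_0,\zeta_1,\dots$ be independent with law $\mathcal N(0,\Sigma_h)$, and let $g_h$ be their density. GLA is the Markov chain
\[
X_{k+1}=F(X_k,\zeta_k),\qquad F\big((q,v),\zeta\big)=\theta_h(q,E_hv+\zeta).
\]
Its transition kernel is denoted by $K$.

\paragraph{Properties of GLA}

For $R>0$, let $\kappa_h(R)$ be the largest number in $[0,1]$ such that
\[
h^n\,|\det D_{12}L_d(q_0,q_1)|\ge\kappa_h(R)
\quad\text{whenever } |q_0|\le R,\ |q_1-q_0|\le Rh .
\]
Hyperregularity makes $\kappa_h(R)$ positive. As in \cite{BO}, $|\nu|_{TV}=\sup_{|f|\le1}|\nu(f)|$. Assumptions~\ref{A1}--\ref{A3} below are the three hypotheses of \cite{BO}.

\begin{theorem}[Long-Run Accuracy]\label{main}
Under Assumptions~\ref{A1}--\ref{A3} there are $C,R,h_c>0$ such that, for $h<h_c$, GLA has a unique invariant probability measure $\mu_h$, and
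\[
|\mu-\mu_h|_{TV}\le\frac{C\,h^p}{\kappa_h(R)} .
\]
In particular, $|\mu-\mu_h|_{TV}=O(h^p)$ if hyperregularity is uniform in $h$ (Assumption~\ref{A4}). This is so whenever $\theta_h(x)$ is $C^2$ in $(h,x)$ up to $h=0$.
\end{theorem}

The factor $1/\kappa_h(R)$ cannot be deleted.

\begin{theorem}[Need for Uniformity]\label{counter}
For the linear oscillator there is a variational integrator such that Assumptions~\ref{A1}--\ref{A3} hold for every $p$, and yet
\[
\liminf_{h\to0}|\mu-\mu_h|_{TV}\ge\tfrac12 .
\]
\end{theorem}

\section{Preliminaries}\label{Prelim}

Write $\langle x\rangle=1+|x|$. Let $\vartheta_h$ be the exact flow of the Hamiltonian vector field $J(q,v)=(v,-M^{-1}\nabla U(q))$.

\begin{Assumption}[Potential Energy]\label{A1}
The function $U$ is smooth, and:
\begin{description}
\item[U1)] $\nabla U$ is globally Lipschitz;
\item[U2)] $U(q)\ge A_1(1+|q|^2)$ for some $A_1>0$.
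\end{description}
\end{Assumption}

\begin{Assumption}[Variational Integrator]\label{A2}
There are $p\ge1$ and $B_0>0$ such that, for all small $h$:
\begin{description}
\item[V1)] $L_d$ is hyperregular \cite{MW}, that is, the maps $(q_0,q_1)\mapsto(q_0,v^-)$ and $(q_0,q_1)\mapsto(q_1,v^+)$ in \eqref{del} are diffeomorphisms of $\R^{2n}$;
\item[V2)] $|\theta_h(x)-\vartheta_h(x)|\le B_0\langle x\rangle h^{p+1}$ for all $x$.
\end{description}
\end{Assumption}

The Jacobians of both maps in {\bf V1} have modulus $|\det D_{12}L_d|/\det M$. Hence this determinant never vanishes, and $\theta_h$ is a volume-preserving diffeomorphism.

\begin{Assumption}[Lyapunov Function]\label{A3}
There are a smooth function $V$ and constants $a,b,C_0,C_1,C_2>0$ such that $C_0\langle x\rangle^2\le V(x)\le C_1\langle x\rangle^2$, $|\nabla V(x)|\le C_2\langle x\rangle$, and
\[
\E^xV(Y(t))\le e^{-at}V(x)+b\,(1-e^{-at})\qquad\text{for all }x\text{ and }t>0 .
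\]
\end{Assumption}

After rescaling we may take $V\ge1$. The next condition enters only in the last part of Theorem~\ref{main}.

\begin{Assumption}[Uniform Hyperregularity]\label{A4}
For every $R>0$, $\liminf_{h\to0}\kappa_h(R)>0$.
\end{Assumption}

Below, $C$, $c$ and the constants in $O(\cdot)$ are positive and may change from line to line. They do not depend on $h$, the step number, or the point of phase space, but may depend on a radius that has been fixed. All statements are for $h\le1$ below a threshold with the same dependence. The norm in $L^2$ of the probability space is $\|\cdot\|$. For a signed measure $\nu=\nu^+-\nu^-$ we write $|\nu|=\nu^++\nu^-$. The eigenvalues of $\Sigma_h$ lie between $ch$ and $Ch$.

\section{Analysis of GLA}\label{Analysis}

Assumptions~\ref{A1}--\ref{A3} are in force in this section.

\subsection{Single-Step Estimates}

Since $J$ is Lipschitz and $p\ge1$, condition {\bf V2} gives
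\begin{equation}\label{euler}
\theta_h(x)=x+hJ(x)+O(h^2\langle x\rangle).
\end{equation}
Consequently, for $x=(q,v)$, any $\zeta\in\R^n$, and $s=\langle x\rangle+|\zeta|$,
\begin{equation}\label{free}
F(x,\zeta)=\big(\,q+h(v+\zeta)+O(h^2s),\ \ v+\zeta+O(hs)\,\big).
\end{equation}

\begin{lemma}\label{lyapunov}
For all $k\ge0$, $K^kV\le e^{-akh/2}\,V+C$.
\end{lemma}

\begin{proof}
Start $X$ and $Y$ at $x$, take $\zeta_0=\int_0^hE_{h-t}\,\sigma\,dW(t)$, and let $\mathcal D$ be the drift of \eqref{sde}. Both $X_1$ and $Y(h)$ differ from $x+h\mathcal D(x)+(0,\sigma W(h))$ by $O(h^{3/2}\langle x\rangle)$ in $L^2$. For $X_1$ this follows from \eqref{euler} and $\|\zeta_0-\sigma W(h)\|\le Ch^{3/2}$. For $Y(h)$ the difference is $\int_0^h[\mathcal D(Y(t))-\mathcal D(x)]\,dt$, where $\mathcal D$ is Lipschitz and $\|Y(t)-x\|\le Ct^{1/2}\langle x\rangle$.

The bound on $\nabla V$ and the Cauchy-Schwarz inequality now give $|\E V(X_1)-\E V(Y(h))|\le Ch^{3/2}V(x)$. Therefore
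\[
KV\le(e^{-ah}+Ch^{3/2})V+abh\le e^{-ah/2}V+abh,
\]
and the claim follows by iteration.
\end{proof}

\begin{lemma}\label{defect}
For all $k\ge1$, $|\mu K^k-\mu|(V)\le Ck\,h^{p+1}$.
\end{lemma}

\begin{proof}
The Ornstein-Uhlenbeck step preserves $\mu$ and $\theta_h$ preserves volume, so $\mu K$ has density $\pi\circ\theta_h^{-1}$. By {\bf U1} and {\bf V2}, the energy error $\Delta=H\circ\theta_h-H=H\circ\theta_h-H\circ\vartheta_h$ is $O(h^{p+1}\langle x\rangle^2)$. Thus
\[
|\mu K-\mu|(V)=\int(V\circ\theta_h)\,|1-e^{-\beta\Delta}|\,\pi\,dx
\le Ch^{p+1}\int\langle x\rangle^4e^{Ch^{p+1}\langle x\rangle^2}\pi\,dx .
\]
By {\bf U2} the last integral is bounded for small $h$. To finish, write $\mu K^k-\mu=\sum_{j<k}(\mu K-\mu)K^j$ and use $K^jV\le CV$.
\end{proof}

\subsection{Overlap at Unit Time}

For $z=(q,v)$ consider the box
\[
B(z)=\{(q_1,v'):\ |q_1-q-hv|_\infty\le h^{3/2},\ \ |v'-v|_\infty\le h^{1/2}\}.
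\]
Let $\lambda_z$ be the image under $\theta_h$ of the uniform probability measure on $B(z)$.

\begin{lemma}\label{box}
Fix $\ell>0$ and put $R=\ell+\sqrt n$. Then $K^2(z,\cdot)\ge c\,\kappa_h(R)\,\lambda_z$ for all $|z|\le\ell$.
\end{lemma}

\begin{proof}
Let $v^\pm$ be given by \eqref{del} with $q_0=q$. Suppose $|q|\le R$ and $|q_1-q|\le Rh$. By \eqref{euler}, $v^-=(q_1-q)/h+O(h(1+|v^-|))$. For small $h$ this bounds $v^-$, and then \eqref{euler} yields
\begin{equation}\label{vpm}
v^\pm=(q_1-q)/h+O(h).
\end{equation}
Start the chain at $z$, and let $(q_1,v')$ be its state just before the second application of $\theta_h$. By {\bf V1} we may change variables from $v^-$ to $q_1$, so this state has density
\begin{equation}\label{density}
\frac{|\det D_{12}L_d(q,q_1)|}{\det M}\ g_h(v^--E_hv)\ g_h(v'-E_hv^+).
\end{equation}
On $B(z)$, \eqref{vpm} applies and shows that both arguments of $g_h$ are $O(h^{1/2})$. There the density is at least $c\,\kappa_h(R)\,h^{-n}h^{-n/2}h^{-n/2}$. Since $B(z)$ has volume $4^nh^{2n}$, the claim follows.
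\end{proof}

From now on $N=\lceil1/h\rceil$ and $P=K^{N+2}$.

\begin{lemma}\label{overlap}
For every $\rho>0$ there is $R>0$ such that, for all $|x|,|y|\le\rho$ and all Borel sets $A$,
\[
P(x,A^c)+P(y,A)\ge c\,\kappa_h(R).
\]
\end{lemma}

\begin{proof}
Let $\delta:[0,Nh]\to\R^n$ be the cubic for which $(\delta,\dot\delta)$ equals $y-x$ at time $0$ and vanishes at time $Nh$. As $1\le Nh\le2$, the functions $\delta,\dot\delta,\ddot\delta$ are bounded by $C$. Let $X_k$ be GLA started at $x$. Define a steered chain by $Z_0=y$ and $Z_{k+1}=F(Z_k,\zeta_k+u_k)$, where
\[
(e_k,e_k')=Z_k-X_k-(\delta,\dot\delta)(kh),\qquad u_k=-e_k'-e_k/h .
\]
With $s_k=\langle X_k\rangle+|Z_k|+|\zeta_k|+|u_k|$, equation \eqref{free} gives
\begin{align*}
e_{k+1}&=e_k+h(e_k'+u_k)+O(h^2s_k)=O(h^2s_k),\\
e_{k+1}'&=e_k'+u_k+O(hs_k)=-e_k/h+O(hs_k).
\end{align*}
Put $r_k=2\|e_k\|/h+\|e_k'\|$. Lemma~\ref{lyapunov} bounds $\|X_k\|$, so $\|s_k\|\le C(1+r_k)$ and
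\[
r_{k+1}\le\tfrac12r_k+Ch(1+r_k),\qquad r_0=0 .
\]
For small $h$ it follows that $r_k\le Ch$ for all $k\le N$. In particular $\|u_k\|\le Ch$, and $Z_N-X_N=(e_N,e_N')$ satisfies $\|e_N\|\le Ch^2$ and $\|e_N'\|\le Ch$.

Each $u_k$ depends only on $\zeta_0,\dots,\zeta_{k-1}$, so the substitution $(\zeta_k)\mapsto(\zeta_k+u_k)$ is triangular and preserves Lebesgue measure. Hence $Z$ is GLA started at $y$ under the probability measure with density
\[
\Lambda=\prod_{k<N}\frac{g_h(\zeta_k+u_k)}{g_h(\zeta_k)}
=\exp\Big(-\sum_{k<N}u_k^T\Sigma_h^{-1}\zeta_k-\frac12\sum_{k<N}u_k^T\Sigma_h^{-1}u_k\Big).
\]
The first sum has orthogonal terms. Its second moment is
\[
S=\sum_{k<N}\E\,u_k^T\Sigma_h^{-1}u_k\le CNh^2/h\le C,
\]
and so $\E|\log\Lambda|\le S^{1/2}+S/2\le C$.

The centers of $B(X_N)$ and $B(Z_N)$ differ by $(e_N+he_N',\,e_N')$. In $L^2$, each component is $O(h^{1/2})$ times the corresponding side of the box. By Markov's inequality there is therefore $\ell\ge1$, independent of $h,x,y$, such that with probability at least $1/2$ the following all hold:
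\[
|X_N|,|Z_N|\le\ell,\qquad\Lambda\ge1/\ell,\qquad\text{the boxes share at least half their volume.}
\]
On this event $\lambda_{X_N}(A^c)+\lambda_{Z_N}(A)\ge1/2$. Lemma~\ref{box} then gives
\[
P(x,A^c)+P(y,A)=\E\big[K^2(X_N,A^c)+\Lambda\,K^2(Z_N,A)\big]\ge\frac{c\,\kappa_h(R)}{4\ell}.\qedhere
\]
\end{proof}

\subsection{Long-Run Accuracy}

\begin{lemma}\label{stability}
There is $R>0$ such that every signed measure $\nu$ with total mass zero and $|\nu|(V)<\infty$ satisfies
\[
|\nu|(V)\le\frac{C}{\kappa_h(R)}\,|\nu-\nu P|(V).
\]
\end{lemma}

\begin{proof}
Let $\eta=|\nu-\nu P|(V)$, and let $m$ be the common mass of $\nu^+$ and $\nu^-$. By Lemma~\ref{lyapunov}, $|\nu|(V)\le|\nu|(PV)+\eta\le e^{-a/2}|\nu|(V)+Cm+\eta$. Hence
\[
|\nu|(V)\le C(m+\eta).
\]
If $m\le\eta$ we are done. Otherwise $|\nu|(V)\le Cm$, so there is a radius $\rho$, independent of $\nu$ and $h$, such that each of $\nu^\pm$ gives mass at least $m/2$ to the ball $|x|\le\rho$. Choose $A$ with $\nu^+(A^c)=\nu^-(A)=0$. By Lemma~\ref{overlap},
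\[
\eta\ge\nu(A)-\nu P(A)=\nu^+P(A^c)+\nu^-P(A)\ge\frac m2\,c\,\kappa_h(R).
\]
Thus $m\le C\eta/\kappa_h(R)$, which completes the proof.
\end{proof}

We can now prove the error estimate, in a slightly stronger weighted form.

\begin{thm21}[Long-Run Accuracy]
There are $C,R,h_c>0$ such that, for $h<h_c$, GLA has a unique invariant probability measure $\mu_h$, and
\[
|\mu-\mu_h|_{TV}\le|\mu-\mu_h|(V)\le Ch^p/\kappa_h(R).
\]
\end{thm21}

\begin{proof}
The Krylov-Bogoliubov theorem states that a Markov kernel on $\R^{2n}$ has an invariant probability measure if it preserves bounded continuous functions and its iterates from some point are tight. These conditions hold by continuity of $F$ and Lemma~\ref{lyapunov}. Any invariant probability measure $\mu_h$ satisfies
\[
\mu_h(V\wedge j)\le\mu_h\big((e^{-akh/2}V+C)\wedge j\big),
\]
and letting $k\to\infty$ and then $j\to\infty$ shows that $\mu_h(V)<\infty$.

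Lemma~\ref{stability}, applied to the difference of two invariant probability measures, gives uniqueness. Applied to $\nu=\mu-\mu_h$ it gives the estimate, because $\nu-\nu P=\mu-\mu P$ and, by Lemma~\ref{defect},
\[
|\mu-\mu P|(V)\le C(N+2)h^{p+1}\le Ch^p.\qedhere
\]
\end{proof}

\section{Validation}\label{Validation}

This section verifies the last sentence of Theorem~\ref{main} and proves Theorem~\ref{counter}.

\paragraph{Smooth Integrators}

For symplectic Euler and St\"ormer-Verlet, $D_{12}L_d=-M/h$, so $\kappa_h(R)=1\wedge\det M$ for all $h$ and $R$.

More generally, suppose $\theta_h(x)$ is $C^2$ in $(h,x)$ up to $h=0$, and let $q_1(h,q,v)$ be its position component. By \eqref{euler}, $q_1=q$ and $\partial_hq_1=v$ at $h=0$. Hence $\partial_vq_1=h(I+o(1))$, uniformly on bounded sets. Differentiating \eqref{del} gives $|\det D_{12}L_d|\,|\det\partial_vq_1|=\det M$. By \eqref{vpm}, only a bounded set of initial points $(q_0,v^-)$ enters the definition of $\kappa_h(R)$. Therefore $\kappa_h(R)\to1\wedge\det M$, and Assumption~\ref{A4} holds. All three integrators tested in \cite{BO} are smooth in this sense.

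\paragraph{Linear Oscillator}

The idea of the counterexample is to perturb the exact flow so that the position modulo a tiny period $\epsilon$ hardly changes, except for rare jumps with a biased law.

\begin{proof}[Proof of Theorem~\ref{counter}]
Take $n=M=\beta=\gamma=1$ and $U(q)=1+q^2/2$. Assumption~\ref{A1} is clear. The generator of \eqref{sde} maps $V=1+q^2+qv+v^2$ to $3-V$, so Assumption~\ref{A3} holds.

For small $h$ put $\epsilon=e^{-1/h}$ and $f(q)=\cos(2\pi q/\epsilon)$. Choose a smooth, positive, $1$-periodic function $\varphi$ with mean one and
\[
\int_{-1/2}^{1/2}|t|\,\varphi(t)\,dt\le\epsilon^2 .
\]
Let $\Phi$ be a periodic solution of $\Phi''=\varphi-1$, so that $|\Phi'|\le1$. Define
\begin{align*}
G(q_0,q_1)&=-\epsilon^2\,\Phi\Big(\frac{q_1-q_0}{\epsilon}\Big)+\epsilon\,q_0\int_0^{q_1}(1+f(t))\,dt,\\
L_d(q_0,q_1)&=\frac{(q_0^2+q_1^2)\cos h-2q_0q_1-2G(q_0,q_1)}{2\sin h}.
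\end{align*}
Equations \eqref{del} become
\[
v^-\sin h=q_1-q_0\cos h+D_1G,\qquad v^+\sin h=q_1\cos h-q_0-D_2G,
\]
which describe the exact flow when $G$ is replaced by zero. We have $|\nabla G|\le C\epsilon(1+|q_0|+|q_1|)$ and
\[
w:=-D_{12}L_d\,\sin h=\varphi\Big(\frac{q_1-q_0}{\epsilon}\Big)+\epsilon\,(1+f(q_1))>0 .
\]
So $q_1\mapsto v^-$ and $q_0\mapsto v^+$ are monotone and onto, with nonvanishing derivatives. This is {\bf V1}. The bound on $\nabla G$ also gives $|q_1|\le C\langle x\rangle$ for $x=(q_0,v^-)$, and then $|\theta_h(x)-\vartheta_h(x)|\le C\epsilon\langle x\rangle/h$. Thus {\bf V2} holds for every $p$, and $\mu_h$ exists by Theorem~\ref{main}.

Given $X_0=(q_0,v)$, the next position $q_1$ has density $w\,\omega$, where
\[
\omega(q_1)=g_h(v^--e^{-h}v)/\sin h .
\]
Since $v^-$ increases with $q_1$, the function $\omega$ is unimodal, and $\int|\omega'|\le Ch^{-3/2}$. Let $\alpha$ be a continuous $\epsilon$-periodic function, and let a bar denote the mean over a period. Then $\alpha-\bar\alpha$ has a primitive bounded by $2\epsilon\,\overline{|\alpha|}$, so integration by parts gives
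\[
\Big|\int\alpha\,\omega-\bar\alpha\int\omega\Big|\le C\epsilon h^{-3/2}\,\overline{|\alpha|}.
\]
The choice $\alpha=w$, for which $\int w\,\omega=1$ and $\bar w=1+\epsilon$, shows that $\int\omega=1+o(1)$. Hence $\int\alpha\,\omega=\bar\alpha+o(1)\,\overline{|\alpha|}$, uniformly in $X_0$ and $\alpha$.

Apply this to $\alpha=(f(q_1)-f(q_0))\,w$, one term of $w$ at a time. The first term has mean absolute value at most $2\pi\epsilon^2$. The second has mean $\epsilon(\frac12-f(q_0))$ and mean absolute value at most $2\epsilon$. Therefore
\[
Kf-f=\epsilon\,\big(\tfrac12-f+o(1)\big)
\]
uniformly on phase space. Integrating against $\mu_h$ gives $\mu_h(f)\to1/2$, whereas $\mu(f)=e^{-2\pi^2/\epsilon^2}\to0$. Since $|f|\le1$, the theorem follows.
\end{proof}

The geometric ergodicity with constants independent of $h$ asserted in \cite[Theorem 2.2]{BO} also fails in this example. If it held, summing the one-step error of Lemma~\ref{defect} would give $|\mu-\mu_h|_{TV}=O(h^p)$.

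\section{Conclusion}

The long-run accuracy of GLA comes from three facts:
\begin{enumerate}
\item over unit time, the chain moves $\mu$ by $O(h^p)$;
\item over unit time, the Lyapunov function contracts outside a ball;
\item two chains started in that ball overlap, by an amount proportional to $\kappa_h$.
\end{enumerate}
The order of the integrator enters only in the first fact, and the size of the determinant $\det D_{12}L_d$ only in the third. No estimate of the speed of convergence to equilibrium is needed.

\begin{thebibliography}{99}

\bibitem{AVZ} A.~Abdulle, G.~Vilmart, and K.~C.~Zygalakis, \emph{Long time accuracy of Lie-Trotter splitting methods for Langevin dynamics}, SIAM J. Numer. Anal. \textbf{53} (2015), 1--16.

\bibitem{ACZ} J.~M.~Altschuler, S.~Chewi, and M.~S.~Zhang, \emph{Shifted composition IV: toward ballistic acceleration for log-concave sampling}, arXiv:2506.23062.

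\bibitem{ATW} M.~Arnaudon, A.~Thalmaier, and F.-Y.~Wang, \emph{Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below}, Bull. Sci. Math. \textbf{130} (2006), 223--233.

\bibitem{BCS} N.~Bou-Rabee, S.~Cox, and R.~Schieven, \emph{On couplings for kinetic Langevin diffusions}, arXiv:2605.31088.

\bibitem{BO} N.~Bou-Rabee and H.~Owhadi, \emph{Long-run accuracy of variational integrators in the stochastic context}, SIAM J. Numer. Anal. \textbf{48} (2010), 278--297. Statements are cited from arXiv:0712.4123.

\bibitem{CaMi} J.~A.~Ca\~nizo and S.~Mischler, \emph{Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups}, J. Funct. Anal. \textbf{284} (2023), 109830.

\bibitem{CM} M.~Chak and P.~Monmarch\'e, \emph{Reflection coupling for unadjusted generalized Hamiltonian Monte Carlo in the nonconvex stochastic gradient case}, arXiv:2310.18774.

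\bibitem{DEMS} A.~Durmus, A.~Enfroy, \'E.~Moulines, and G.~Stoltz, \emph{Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics}, arXiv:2107.14542.

\bibitem{GW} A.~Guillin and F.-Y.~Wang, \emph{Degenerate Fokker-Planck equations: Bismut formula, gradient estimate and Harnack inequality}, arXiv:1103.2817.

\bibitem{HM} M.~Hairer and J.~C.~Mattingly, \emph{Yet another look at Harris' ergodic theorem for Markov chains}, Progr. Probab. \textbf{63}, Birkh\"auser, 2011, 109--117.

\bibitem{LMS} B.~Leimkuhler, C.~Matthews, and G.~Stoltz, \emph{The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics}, IMA J. Numer. Anal. \textbf{36} (2016), 13--79.

\bibitem{MW} J.~E.~Marsden and M.~West, \emph{Discrete mechanics and variational integrators}, Acta Numer. \textbf{10} (2001), 357--514.

\bibitem{MSH} J.~C.~Mattingly, A.~M.~Stuart, and D.~J.~Higham, \emph{Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise}, Stochastic Process. Appl. \textbf{101} (2002), 185--232.

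\end{thebibliography}

\end{document}
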